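# Standard Errors under Unrestricted Dependence When Many Controls Share the Dependence of the Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust standard errors for regressions with many controls require the researcher to say which errors are uncorrelated. This paper shows that the controls can replace that information. We assume that, after an unknown linear recombination, the $K$ controls are independent $n$-vectors with a common second-moment matrix, that the error covariance is proportional to this matrix up to white noise, and that a fourth-moment bound holds. The matrix itself is unknown and unrestricted. As $K\to\infty$, the variance of an OLS coefficient is then uniformly bounded by the classical formula with the residual mean square replaced by a total sum of squares divided by $K$. If the regressor of interest shares the dependence and $K^2/n\to\infty$, it suffices to multiply the classical standard error by the square root of the $F$-statistic of the controls. In the Gaussian model, the first formula gives an interval of locally minimax length, constant included, among valid intervals that use the controls only through their span. Valid intervals based on residuals alone cannot shrink to zero.

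## 1. Introduction

Applied researchers usually protect their standard errors against dependence by clustering (Moulton, 1986; Liang and Zeger, 1986) or by kernel weighting in time or space (Conley, 1999). Either way, they must declare that most pairs of errors are uncorrelated, or nearly so, and they must say which pairs.

The same declaration underlies existing theory for the model

$$y=x\beta+W\gamma+u, \tag{1}$$

where $y,x,u\in\mathbb R^n$, the scalar $\beta$ is of interest, and $W$ holds a large number $K$ of controls. D'Adamo (2018) showed that the Liang–Zeger estimator is generally inconsistent when $K/n\not\to0$. He repaired it by solving a linear system with one unknown for every error covariance not restricted to zero. He closed by asking whether the analysis can do without zero restrictions.

We show that it can, and that the large number of controls is what makes this possible. Suppose the controls exhibit the same dependence across observations as the errors, in the sense of Section 3. We place no restriction on what that dependence is. It need not be sparse, weak or stationary, and no labels, distances or ordering are observed.

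Let $H$ project on the columns of $W$, let $M=I-H$ and $\hat v=Mx$, and put

$$\mathrm{ESS}=\min_b\|H(y-xb)\|^2,\qquad \mathrm{RSS}=\min_b\|M(y-xb)\|^2 .$$

The classical variance estimator is $\hat V^{\tt HO}=\mathrm{RSS}/\{(n-K-1)\hat v'\hat v\}$. We propose

$$\hat V^{\tt TS}=\frac{\mathrm{ESS}+\mathrm{RSS}}{K\,\hat v'\hat v},\qquad \hat V^{\tt ES}=\frac{\mathrm{ESS}}{K\,\hat v'\hat v}. \tag{2}$$

Under shared dependence and a fourth-moment bound, we obtain three results.

1. For any exogenous $x$ and any $\gamma$, $\hat V^{\tt TS}$ is conservative as $K\to\infty$. The error bound depends neither on $n$ nor on the dependence (Theorem 1).
2. If $x$ also shares the dependence and $K^2/n\to\infty$, the smaller $\hat V^{\tt ES}$ is conservative (Theorem 2). It costs nothing asymptotically when the errors are i.i.d. and $\gamma=0$.
3. In the Gaussian model, no valid interval that uses $W$ only through $H$ improves on $\hat V^{\tt TS}$ uniformly over any open set of i.i.d. laws (Theorem 3). The optimal length is of order $K^{-1/2}$, so root-$n$ inference is possible exactly when $K$ is a non-vanishing fraction of $n$.

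The mechanism is that the OLS weights are orthogonal to every control. A direction in which the errors vary a lot is also one in which the controls do. Once $K$ controls are projected out, no remaining direction carries more than about $1/K$ of the total error variance. Under clustering, either each cluster effect is small relative to the total, or the controls absorb enough of it. The dependence is never estimated.

These findings add to the literature on many controls that follows Cattaneo, Jansson and Newey (2018), including Jochmans (2022), Kolesár et al. (2026) and Jing and Mikusheva (2026). That literature allows general controls and heteroskedasticity and obtains consistent variance estimators, but it takes the pattern of zero covariances as known. Neither set of assumptions contains the other.

They also add to work on unknown dependence. Bai, Choi and Liao (2024) and Cai (2021) use long panels. Cao et al. (2021) and Müller and Watson (2022) use observed distances. Leung (2022) assumes weak dependence and gives up the root-$n$ rate. The closest paper is DellaVigna et al. (2026), who assume that auxiliary outcomes have covariance proportional to that of the errors. They show that proportionality alone does not permit accurate variance estimation, and so they add sparsity. We borrow proportionality, impose it on the controls, and obtain a sharp upper bound without sparsity. Hoff (2016) gives related negative results on detecting row dependence from one data matrix.

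Several ideas used here have precedents. Treating observables as a guide to unobservables follows Altonji, Elder and Taber (2005). Calibrating a test from the fit of predictors believed to be irrelevant appears in Chelton (1983) and Devlin and Roeder (1999). Our controls, by contrast, may be strongly related to $x$, to $y$ and to each other. For Gaussian controls, the geometric inequality behind Theorem 1 is the sharp low-$M^*$ estimate of Gordon (1988) for an ellipsoid. We obtain the same constant under fourth moments by adapting the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). One step follows Halko, Martinsson and Tropp (2011).

Section 2 describes the framework, Section 3 states the assumptions, Section 4 gives the results and Section 5 concludes. The Appendix contains the proofs and an extension to non-proportional dependence.

## 2. Framework and Motivation

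We observe $(y,x,W)$ from (1), with $1\le K<n$. Every quantity may depend on $n$ unless it is said to be fixed. The OLS estimator and its conditional variance are

$$\hat\beta=\frac{\hat v'y}{\hat v'\hat v},\qquad V=\frac{\hat v'\Omega\hat v}{(\hat v'\hat v)^2},\qquad \Omega=\mathbb E[uu'\mid x,W].$$

If $\hat v=0$, we set $V=0$, set variance estimators to $+\infty$, and take intervals to be $\mathbb R$.

Dependence across observations is described by an unknown $n\times n$ matrix $\Sigma$. The researcher need not know which of the following examples applies.

**Example 1. Clusters of unknown membership and size.** Each control is the sum of a cluster effect and an idiosyncratic term, with intraclass correlation $\rho$. The errors have the same form, with intraclass correlation between $0$ and $\rho$. The partition is unobserved, and it may consist of a few very large clusters.

**Example 2. Time series, spatial and network dependence.** The errors and controls arise by passing independent shocks through the same unknown linear filter $L$, so that $\Sigma=LL'$. The filter may produce long memory, unit roots, or an autoregression on an unobserved network. Typically $\Sigma$ has no zero entries.

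**Example 3. Fixed effects panel data models.** Suppose the model also contains nonrandom baseline controls, such as an intercept, trends, or any number of fixed effects. Expressing all variables in an orthonormal basis of their orthogonal complement gives (1), with $n$ reduced accordingly. Regularity and proportionality, defined next, survive this transformation. The remaining dependence may combine serial correlation, multi-way clustering and common factors.

## 3. Assumptions

Fix $\kappa\ge1$. Call a random vector $w$ with $\mathbb E[ww']=S$ *regular* if

$$\mathbb V[w'Aw]\le\kappa\operatorname{tr}(ASAS)\quad\text{for every symmetric }A .$$

Centered Gaussian vectors are regular with $\kappa=2$. Any linear transformation of independent standardized shocks with fourth moments at most $\mu_4$ is regular with $\kappa=\max(2,\mu_4-1)$. Thus regularity does not restrict $S$.

**Assumption 1.** For some nonrandom invertible $K\times K$ matrix $\Lambda$, the columns $w_1,\dots,w_K$ of $W\Lambda$ are independent and regular, with $\mathbb E[w_kw_k']=\Sigma$ for all $k$.

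**Assumption 2.** Conditionally on $(x,W)$, the vector $u$ has mean zero and is regular, with $\Omega=\sigma^2\Sigma+\sigma_0^2I$ for constants $\sigma,\sigma_0\ge0$.

**Assumption 3.** $x=W\pi+\xi$, where $\xi$ is regular and independent of $W$, and $\mathbb E[\xi\xi']$ is a positive multiple of $\Sigma$. Moreover, $\mathbb P[\operatorname{rank}W=K]\to1$.

None of $\Sigma,\Lambda,\sigma,\sigma_0,\pi$ is known. The matrix $\Lambda$ allows arbitrary correlation among the observed controls. Assumption 2 is the substantive restriction: the errors have the dependence of the controls, possibly diluted by white noise. Assumption 3 is used only for $\hat V^{\tt ES}$. Without it, $x$ may be any function of $W$, $\Sigma$ and further randomness.

**Remark 1.** Assumption 1 describes a large set of distinct measured characteristics. It is not designed for polynomial expansions of a few variables. Appendix E allows additional arbitrary controls, several types of dependence, and covariances that are only comparable to each other, at the cost of an explicit factor.

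## 4. Main Results

Our first result is a finite-sample bound that holds for every $\Sigma$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There is a universal constant $C$ such that, for all $\epsilon\in(0,1)$,*

$$\mathbb P\big[\hat V^{\tt TS}<(1-\epsilon)V\big]\le\frac{C\kappa}{\epsilon^2K^{1/5}} .$$

The main step shows that $\|M\Sigma M\|\le(1+o_p(1))\operatorname{tr}(\Sigma)/K$. That step alone is not enough, because under strong dependence $u'u$ need not be close to its mean. We show that the inequality survives deleting the leading eigenvalues from the trace. The remaining part of the trace can then be bounded using a single outcome vector.

Let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of the standard normal distribution.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $K\to\infty$. The interval $\hat\beta\pm c\sqrt{\hat V^{\tt TS}}$ has asymptotic coverage at least $1-\alpha$ when $c=\alpha^{-1/2}$. The same holds with $c=z_{\alpha/2}$ if $u$ is conditionally Gaussian, or if $(\hat\beta-\beta)/\sqrt V\to_d\mathcal N(0,1)$.*

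Normality is a separate condition because our assumptions allow a single shock to drive $\hat\beta-\beta$. Both intervals have length $O_p(K^{-1/2})$ whenever $y'y=O_p(\hat v'\hat v)$.

**Remark 2.** The bound can be nearly exact where clustering matters most. Take Example 1 with Gaussian variables, $\Omega=\Sigma$ with unit diagonal, fixed $\rho\in(0,1)$, and a fixed number $G$ of equal clusters. Let $K\to\infty$ and $n-K\to\infty$. The compression of $M$ to the span of the cluster indicators is

$$\Big\{I+\Big(1+\tfrac{n\rho}{G(1-\rho)}\Big)Z_1(Z_2'Z_2)^{-1}Z_1'\Big\}^{-1},$$

where $Z_1$ and $Z_2$ are independent standard Gaussian matrices with $G$ and $n-G$ rows. Here $Z_1(Z_2'Z_2)^{-1}Z_1'=\frac{K}{n-K}(I+o_p(1))$. For a regressor that is constant within clusters, it follows that

$$V=(1+o_p(1))\frac{(1-\rho)n}{K\hat v'\hat v}.$$

When $\gamma=0$, the numerator of $\hat V^{\tt TS}$ has mean at most $n$.

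With i.i.d. errors and $\gamma=0$, the estimator $\hat V^{\tt TS}$ exceeds $V$ by a factor of about $n/K$. This loss disappears if the regressor is known to resemble the controls.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $K^2/n\to\infty$. Then $\mathbb P[\hat V^{\tt ES}<(1-\epsilon)V]\to0$ for every $\epsilon>0$, and Corollary 1 holds with $\hat V^{\tt ES}$ in place of $\hat V^{\tt TS}$.*

The theorem holds along every sequence of laws, and hence uniformly.

**Remark 3.** Let $F$ be the textbook statistic for testing $\gamma=0$. Since $\min_b\|y-xb\|^2\ge\mathrm{ESS}+\mathrm{RSS}$, we have $F\,\hat V^{\tt HO}\ge\hat V^{\tt ES}$. Under the conditions of Theorem 2, it therefore suffices to multiply the classical standard error by $\sqrt F$. With i.i.d. errors and $\gamma=0$, both $F$ and $\hat V^{\tt ES}/V$ tend to one in probability.

### 4.1 Optimality

One might hope for a procedure that recognizes independent data and reports a shorter interval there. We now show how far this is ruled out.

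Let $\mathcal G_n$ consist of all laws under which the columns of $W$ are independent $\mathcal N(0,\Sigma)$, the matrix $(x,W)$ has full column rank almost surely, and $u\mid x,W\sim\mathcal N(0,\sigma^2\Sigma)$. Let $\mathcal G_n^*$ be the subset that satisfies Assumption 3 with centered Gaussian $\xi$.

An interval $C_n$ is *valid* on a class if the infimum of its coverage over the class has limit inferior at least $1-\alpha$. It is *invariant* if it depends on $W$ only through $H$.

Let $P_{\Theta,\Xi}$ denote a law with i.i.d. centered Gaussian observations and nondegenerate controls. Under it, the projection of $(x_i,y_i)$ on the controls has covariance $\Theta$, and the projection error has covariance $\Xi$. These two $2\times2$ matrices determine the law of $(H,x,y)$.

**Theorem 3.** *Let $K\to\infty$ and $K/n\to r\in[0,1)$. Let $\mathcal U$ be a fixed nonempty open set of positive definite pairs $(\Theta,\Xi)$, and let $C_n$ be an invariant interval.*

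*(a) If $C_n$ is valid on $\mathcal G_n$, then*

$$\liminf_{n\to\infty}\ \sup_{\mathcal U}\ \mathbb E_{\Theta,\Xi}\left[\frac{|C_n|}{2z_{\alpha/2}\sqrt{\hat V^{\tt TS}}}\right]\ge1, \tag{3}$$

*and $\liminf_n\sqrt K\sup_{\mathcal U}\mathbb E_{\Theta,\Xi}|C_n|>0$.*

*(b) Suppose $\mathcal U$ contains a point at which $q'\Theta q/q'\Xi q$ is maximized by $q=(1,0)'$. If $C_n$ is valid on $\mathcal G_n^*$, then (3) holds with $\hat V^{\tt ES}$ in place of $\hat V^{\tt TS}$.*

*(c) If $C_n$ is valid on $\mathcal G_n^*$ and is a function of $(H,Mx,My)$, then $\liminf_n\sup_{\mathcal U}\mathbb E_{\Theta,\Xi}|C_n|>0$.*

The competing interval need not be centered at $\hat\beta$, and $\mathcal U$ may be arbitrarily small. Theorem 1 and part (a) thus identify the exact first-order cost of not knowing $\Sigma$. The condition in (b) says that the controls predict $x$ at least as well as any other combination of $x$ and $y$. We do not claim that $\hat V^{\tt ES}$ is optimal elsewhere.

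Part (c) covers intervals built from the estimators of Liang and Zeger (1986), D'Adamo (2018) and Jing and Mikusheva (2026), with any prespecified clusters and critical values. Those estimators discard the fitted values, and the fitted values carry the information needed here.

## 5. Conclusion

When many controls share the dependence of the errors, zero restrictions on the error covariance are unnecessary. A sum of squares divided by the number of controls gives a uniformly conservative variance estimator. In the Gaussian model, the resulting interval is locally minimax among invariant intervals.

The exponent $1/5$ in Theorem 1 is not claimed to be sharp, and we have not studied finite-sample performance numerically. It would be useful to know whether Student's distribution with about $K$ degrees of freedom gives finite-sample coverage in the Gaussian model.

# Appendix

Section A fixes notation and Section B states the technical lemmas. Section C proves the main results, Section D proves the lemmas, and Section E gives the extension.

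## A. Setup

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We set $0/0=0$.

For $A\succeq0$, let $\operatorname{tr}_d(A)$ be the sum of all but the $d$ largest eigenvalues. By Ky Fan's principle, it is the minimum of $\operatorname{tr}(PA)$ over orthogonal projections $P$ of corank at most $d$. Hence $\operatorname{tr}_d$ is monotone and superadditive. If $P\preceq P_0$ are orthogonal projections whose ranks differ by at most $c$, Cauchy interlacing gives

$$\operatorname{tr}_d(PAP)\ge\operatorname{tr}_{d+c}(P_0AP_0). \tag{4}$$

Write $\Sigma=LL'$, where $L$ has orthogonal columns with squared lengths $\lambda_1\ge\dots\ge\lambda_p>0$. Then $w_k=Lz_k$, where the $z_k$ are independent and regular with $\mathbb E[z_kz_k']=I_p$.

Let $M_k$ be the annihilator of $w_1,\dots,w_k$, and put $B_k=L'M_kL$ and $\tau_k=\operatorname{tr}B_k$. Then $\|B_K\|=\|M\Sigma M\|$. Adding one regressor gives

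$$B_k=\mathcal D_{z_k}(B_{k-1}),\qquad \mathcal D_z(A)=A-\frac{Azz'A}{z'Az}. \tag{5}$$

Put $\nu=\hat v/\|\hat v\|$, so that $V=\nu'\Omega\nu/\hat v'\hat v$. Let $Q_1$ project on the part of the range of $H$ orthogonal to $Hx$. Let $Q_2=M-\nu\nu'$ and $Q=Q_1+Q_2$. Then

$$\mathrm{ESS}=\|Q_1y\|^2,\qquad \mathrm{ESS}+\mathrm{RSS}=\|Qy\|^2,$$

and $Q$ has corank at most two.

## B. Technical Lemmas

The first lemma shows how projecting out controls flattens an arbitrary covariance matrix.

**Lemma 1.** *Let $B_0\succeq0$ be nonrandom. Let $z_1,\dots,z_m$ be independent and regular with identity second moment, and define $B_k$ by (5). For $\eta\in(0,1)$,*

$$\mathbb P\Big[\|B_m\|>\frac{\operatorname{tr}B_0}{(1-\eta)m}\Big]\le\frac{8\kappa}{\eta\,m^{1/5}} .$$

The second removes the leading eigenvalues from this bound.

**Lemma 2.** *Under Assumption 1, for $d\ge1$, $1\le j<K$ and $\eta\in(0,1)$,*

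$$\mathbb P\Big[\|B_K\|>\frac{1+\eta}{1-\eta}\,\frac{\operatorname{tr}_d\Sigma}{K-j}\Big]\le\frac{8\kappa d^2}{\eta j}+\frac{8\kappa}{\eta(K-j)^{1/5}} .$$

*In particular, $\|B_K\|\le(1+o_p(1))\operatorname{tr}_d(\Sigma)/K$ for fixed $d$ as $K\to\infty$.*

The third bounds an observed sum of squares from below.

**Lemma 3.** *Let $u$ be regular with second moment $\Omega$. Let $P_0$ be a nonrandom orthogonal projection and $b$ a nonrandom vector. For $d\ge1$ and $\eta\in(0,1)$,*

$$\mathbb P\big[\|P_0(u+b)\|^2<(1-\eta)\operatorname{tr}_d(P_0\Omega P_0)\big]\le\frac{6\kappa}{\eta^2d}.$$

The fourth says that one more regressor of the same kind explains no more than the average control.

**Lemma 4.** *Under Assumptions 1 and 3, if $K^2/n\to\infty$, then for every fixed $d$,*

$$K\,\nu'\Sigma\nu\le(1+o_p(1))\operatorname{tr}_d(H\Sigma H).$$

The last is used for the lower bounds.

**Lemma 5.** *Let $\vartheta$ be uniform on a closed Euclidean ball $D$, and let $\phi_n$ converge to the identity in $C^1(D)$. Then the law of $\phi_n(\vartheta)$ converges to that of $\vartheta$ in total variation.*

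## C. Proof of Main Results

### C.1 Proof of Theorem 1 and Corollary 1

Set $\eta=\epsilon/4$, $d=\lceil K^{1/5}\rceil$ and $j=\lceil K^{4/5}\rceil$. We may assume $d+2\le j\le\eta K$, since otherwise the claimed bound exceeds one for a suitable universal $C$. Then $n-d-2\ge K-j\ge(1-\eta)K$.

Apply Lemma 2 with $d+2$ in place of $d$. Apply Lemma 3 conditionally on $(x,W)$, with $P_0=Q$ and $b=x\beta+W\gamma$. The exceptional events have total probability at most $C\kappa\epsilon^{-2}K^{-1/5}$. Outside them,

$$
\begin{aligned}
\nu'\Omega\nu&\le\sigma^2\|B_K\|+\sigma_0^2
\le\frac{1+\eta}{(1-\eta)^2K}\big\{\sigma^2\operatorname{tr}_{d+2}\Sigma+\sigma_0^2(n-d-2)\big\}\\
&\le\frac{1+\eta}{(1-\eta)^2K}\operatorname{tr}_{d+2}\Omega
\le\frac{1+\eta}{(1-\eta)^2K}\operatorname{tr}_d(Q\Omega Q)
\le\frac{1+\eta}{(1-\eta)^3K}\|Qy\|^2 .
\end{aligned}
$$

The second line uses superadditivity, then (4), then Lemma 3. Since $(1-\eta)^3/(1+\eta)\ge1-4\eta$, the theorem follows.

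For the corollary, the noncoverage probability is at most

$$\mathbb P\big[\hat v\ne0,\ |\hat\beta-\beta|>c\sqrt{(1-\epsilon)V}\big]+o(1).$$

Use the conditional Chebyshev inequality or normality, and let $\epsilon\downarrow0$. ∎

### C.2 Proof of Theorem 2

Fix $d$ and $\eta$. By Lemma 4, superadditivity and (4), with probability tending to one,

$$
\begin{aligned}
K\nu'\Omega\nu&\le(1+\eta)\big\{\sigma^2\operatorname{tr}_{d+1}(H\Sigma H)+\sigma_0^2(K-d-1)\big\}\\
&\le(1+\eta)\operatorname{tr}_{d+1}(H\Omega H)\le(1+\eta)\operatorname{tr}_d(Q_1\Omega Q_1).
\end{aligned}
$$

Lemma 3, applied conditionally on $(x,W)$, now gives

$$\limsup_n\ \mathbb P\Big[\hat V^{\tt ES}<\frac{1-\eta}{1+\eta}V\Big]\le\frac{6\kappa}{\eta^2d}.$$

Let $d\to\infty$. Coverage follows as in Corollary 1. ∎

### C.3 Proof of Theorem 3

We construct dependent data that cannot be distinguished from i.i.d. data, and for which the variance bound is nearly attained.

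**Step 1: parametrization.** Let

$$T=(T_1,T_2)=n^{-1}\big((x,y)'H(x,y),\ (x,y)'M(x,y)\big).$$

For a positive definite $2\times2$ matrix, put $h(\mathsf A)=\mathsf A_{22}-\mathsf A_{12}^2/\mathsf A_{11}$. Then $\mathrm{ESS}=nh(T_1)$ and $\mathrm{RSS}=nh(T_2)$.

Index the i.i.d. laws by

$$\vartheta=(\mathsf A,\mathsf B)=(\Theta+r\Xi,\ (1-r)\Xi)\in\mathbb R^6 .$$

Fix a point $\vartheta^0=(\mathsf A^0,\mathsf B^0)$ corresponding to an element of $\mathcal U$. In part (b), take the element in the hypothesis. Let

$$a_0=\frac{h(\mathsf A^0)}{h(\mathsf A^0)+h(\mathsf B^0)} .$$

Since $\mathsf A^0\succ\frac r{1-r}\mathsf B^0$, we have $r<a_0<1$. Fix $a\in(r,a_0)$ and put $N=\lceil K/a\rceil$. Eventually $K+2\le N\le n$. Let $P_N$ project on the first $N$ coordinates, and let $e_1$ be the first coordinate vector.

**Step 2: three designs.** We define three laws for $\omega=(W,\xi,\varepsilon)$. In each, the columns of $W$ are $\mathcal N(0,\Sigma)$, and all the Gaussian vectors are independent.

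- *Design 0.* Take $\Sigma=I$ and $\xi,\varepsilon\sim\mathcal N(0,I/(1-r))$. Put $c_1=c_2=r/(1-r)$.
- *Design 1.* Take $\Sigma=(n/N)(P_N+\sqrt K e_1e_1')$, $\xi=\sqrt n\,Me_1/\|Me_1\|$ and $\varepsilon\sim\mathcal N(0,\Sigma/(1-a))$. Put $c_1=0$ and $c_2=a/(1-a)$.
- *Design 2.* Take $\Sigma=(n/N)P_N$ and $\xi,\varepsilon\sim\mathcal N(0,\Sigma/(1-a))$. Put $c_1=c_2=a/(1-a)$.

In each design, $X=(w_1,w_2,\xi,\varepsilon)$ satisfies

$$X'HX/n\to_p\operatorname{diag}(1,1,c_1,c_2),\qquad X'MX/n\to_p\operatorname{diag}(0,0,1,1). \tag{6}$$

This is the law of large numbers for Gaussian quadratic forms. In Design 1, the spike adds to each Gaussian vector a term of squared norm $O_p(n\sqrt K/N)=o_p(n)$, so it does not affect the limits.

Let $R$ be upper triangular with positive diagonal and $R'R=\mathsf B$. Generate data by

$$(x,y)=(w_1,w_2)\big\{\mathsf A-R'\operatorname{diag}(c_1,c_2)R\big\}^{1/2}+(\xi,\varepsilon)R. \tag{7}$$

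This is model (1) with $\beta=R_{12}/R_{11}$ and $u=R_{22}\varepsilon$. We check that the matrix in braces is positive definite at $\vartheta^0$.

- In Design 0 it equals $\Theta$, and (7) has law $P_{\Theta,\Xi}$.
- In Design 1, used for (a), the requirement is $h(\mathsf A^0)>c_2h(\mathsf B^0)$. This holds because $a<a_0$.
- In Design 2, used for (b), the requirement is $\mathsf A^0\succ c_2\mathsf B^0$. By hypothesis, the larger root of $\det(\mathsf A^0-\lambda\mathsf B^0)$ is $\mathsf A^0_{11}/\mathsf B^0_{11}$. The roots have product $\det\mathsf A^0/\det\mathsf B^0$, so the smaller is $h(\mathsf A^0)/h(\mathsf B^0)>c_2$.

Choose a closed ball $D$ around $\vartheta^0$, inside the image of $\mathcal U$, on which positive definiteness persists. Draw $\vartheta$ uniformly from $D$. Multiply all data vectors by an independent Haar-distributed orthogonal matrix $O$. For each fixed $(\vartheta,O)$, Design 1 gives a law in $\mathcal G_n$ and Design 2 gives a law in $\mathcal G_n^*$. The rotation leaves the law in Design 0 unchanged.

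**Step 3: indistinguishability.** Two triples $(H,x,y)$ with $\operatorname{rank}H=K$ and the same $T$ differ by an orthogonal transformation. Given $(\omega,\vartheta)$, the rotated triple therefore has a law that depends only on $T$, through the same kernel in all designs. Let $\mathbb Q_n$ be the law obtained from this kernel when $T$ is uniform on $D$.

For given $\omega$, each component of $T$ has the form $S(\vartheta)'G\,S(\vartheta)$. Here $S$ is a smooth $4\times2$ matrix function free of $n$, and $G$ is one of the Gram matrices in (6). Hence $\vartheta\mapsto T$ converges in probability to the identity in $C^1(D)$. Lemma 5 and bounded convergence give, in each design,

$$\big\|\mathcal L\big(\omega,(H,x,y)\big)-\mathcal L(\omega)\otimes\mathbb Q_n\big\|_{TV}\to0, \tag{8}$$

where $\omega$ is unrotated and $(H,x,y)$ is the observed, rotated triple.

**Step 4: a pivot.** Put $c^*=1/(1-a)$ in Design 1 and $c^*=a/(1-a)$ in Design 2. Define

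$$s^2=\frac{c^*\,\mathrm{RSS}}{K\hat v'\hat v},\qquad \zeta=\frac{\hat\beta-\beta}{s}=\frac{\sqrt K\,\nu'\varepsilon}{\sqrt{c^*}\,\|Q_2\varepsilon\|},$$

with the last expression evaluated before rotation. Both $s$ and $\hat\beta$ are functions of $T$, while $\zeta$ is a function of $\omega$ alone. By (6), $\|Q_2\varepsilon\|^2/n\to_p1$. Given $(W,\xi)$, we have $\nu'\varepsilon\sim\mathcal N(0,\nu'\Sigma\nu/(1-a))$.

In Design 2, $K\nu'\Sigma\nu/n=K/N\to a$. In Design 1, $\nu'\Sigma\nu=(n/N)(1+\sqrt KM_{11})$. The leave-one-out formula for leverage and Hotelling's distribution give

$$M_{11}\overset d=\Big\{1+(1+\sqrt K)\frac{\chi^2_K}{\chi^2_{N-K}}\Big\}^{-1}.$$

Thus $\sqrt KM_{11}\to_p(1-a)/a$ and $K\nu'\Sigma\nu/n\to_p1$. In both designs, $\zeta\to_d\mathcal N(0,1)$.

**Step 5: length.** Let $\psi(t)=2\Phi(t)-1$, where $\Phi$ is the standard normal distribution function. Uniformly over intervals $J$, we have $\mathbb P[\zeta\in J]\le\psi(|J|/2)+o(1)$. Validity and (8) therefore imply

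$$1-\alpha-o(1)\le\mathbb P[\hat\beta-s\zeta\in C_n]\le\mathbb E_{\mathbb Q_n}\psi\Big(\frac{|C_n|}{2s}\Big)+o(1). \tag{9}$$

Let $\hat V$ be $\hat V^{\tt TS}$ in Design 1 and $\hat V^{\tt ES}$ in Design 2. The ratio $s^2/\hat V$ is a continuous function of $T$. At $\vartheta^0$ it equals $(1-a_0)/(1-a)$ in Design 1 and $a(1-a_0)/\{a_0(1-a)\}$ in Design 2. Given $\epsilon>0$, choose $a$ close to $a_0$, and then $D$ small, so that $s\ge(1-\epsilon)\sqrt{\hat V}$ on $D$.

Insert this bound in (9). Since $\psi$ is bounded, (8) lets us replace $\mathbb Q_n$ by the Design 0 mixture. Since $\psi$ is increasing and concave on $[0,\infty)$, Jensen's inequality gives

$$\liminf_n\ \sup_{\mathcal U}\ \mathbb E_{\Theta,\Xi}\Big[\frac{|C_n|}{2\sqrt{\hat V}}\Big]\ge(1-\epsilon)z_{\alpha/2}.$$

Letting $\epsilon\downarrow0$ proves (3) and part (b). Using instead that $\sqrt K\,s$ is bounded away from zero on $D$ gives the second claim in (a).

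**Step 6: part (c).** Suppose $\ell_n=\sup_{\mathcal U}\mathbb E_{\Theta,\Xi}|C_n|\to0$ along a subsequence. Choose integers $m\to\infty$ with $m\le n-K$ and $m\ell_n^2\to0$. Replace Design 2 by

$$\Sigma=P_{K+m},\qquad \xi,\varepsilon\sim\mathcal N\big(0,(n/m)\Sigma\big),\qquad (x,y)=(\xi,\varepsilon)R .$$

Draw only $\mathsf B$ uniformly from a small ball, keeping $\mathsf A=\mathsf A^0$ in Design 0.

After rotation, the law of $(H,Mx,My)$ is determined by that of $T_2$. Also $(\xi,\varepsilon)'M(\xi,\varepsilon)/n\to_pI_2$. Step 3 therefore applies with $T_2$ in place of $T$. With $s^2=\mathrm{RSS}/(m\hat v'\hat v)$, the pivot $\zeta$ is a Student variable with $m-1$ degrees of freedom multiplied by $\sqrt{m/(m-1)}$, so (9) holds.

On the ball, $\sqrt m\,s$ is bounded away from zero. Passing to the Design 0 mixture, the right side of (9) is $O(\sqrt m\,\ell_n)+o(1)\to0$. This is a contradiction. ∎

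## D. Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

The case $B_0=0$ is trivial, so normalize $\operatorname{tr}B_0=1$. For $\ell\ge0$, let $\mathcal R_\ell(A)=A(I+\ell A)^{-1}$.

Identify $A\succeq0$ with the quadratic form $v\mapsto v'A^+v$ on the range of $A$. Then $\mathcal R_\ell$ adds $\ell\|v\|^2$ to the form. The map $\mathcal D_z$ restricts the form to $z^\perp$, because $\mathcal D_z(A)=A^{1/2}PA^{1/2}$ with $P$ the projection on $(A^{1/2}z)^\perp$. Consequently,

$$\mathcal D_z\mathcal R_\ell=\mathcal R_\ell\mathcal D_z,\qquad \mathcal R_\ell\mathcal R_\delta=\mathcal R_{\ell+\delta},\qquad \|\mathcal R_\ell(A)\|\le1/\ell .$$

We construct $A_k\succeq0$ and $\ell_k$ such that $B_k=\mathcal R_{\ell_k}(A_k)$ and $\operatorname{tr}A_k$ is nonincreasing. Start from $A_0=B_0$ and $\ell_0=0$. At step $k$, write $A=A_{k-1}$, $z=z_k$ and $\tilde A=\mathcal D_z(A)$. For a shift $\delta_k\ge0$ with $\delta_k\|\tilde A\|<1$, set

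$$A_k=\tilde A(I-\delta_k\tilde A)^{-1},\qquad \ell_k=\ell_{k-1}+\delta_k .$$

Since $\tilde A=\mathcal R_{\delta_k}(A_k)$, the representation of $B_k$ is preserved.

If $A=0$, take $\delta_k=1$. Otherwise put $X=z'A^2z/\operatorname{tr}A^2$ and $Y=z'Az$. Conditionally on the past, regularity and $\operatorname{tr}A\le1$ give

$$\mathbb EX=1,\qquad \mathbb EX^2\le1+\kappa,\qquad \mathbb EY\le1,\qquad \mathbb V[Y]\le\kappa\|A\|. \tag{10}$$

Let $\theta=m^{-2/5}$. There are two cases.

*Case $\|A\|\le\theta$.* Take

$$\delta_k=\frac{X}{\max(Y,1)+\theta X},$$

so that $\theta\delta_k<1$. Since $0\preceq\tilde A\preceq A$,

$$\operatorname{tr}A_k-\operatorname{tr}\tilde A\le\frac{\delta_k\operatorname{tr}A^2}{1-\theta\delta_k}=\frac{z'A^2z}{\max(Y,1)}\le\frac{z'A^2z}{z'Az}=\operatorname{tr}A-\operatorname{tr}\tilde A .$$

Thus the trace does not increase. Moreover, $X\ge\delta_k\ge X\{1-(Y-1)_+-\theta X\}$. By (10) and Cauchy–Schwarz, the conditional mean of $\delta_k$ is at least $1-2(1+\kappa)\sqrt\theta$. Its conditional second moment is at most $1+\kappa$.

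*Case $\|A\|>\theta$.* Take $\delta_k=0$. The trace falls by $z'A^2z/z'Az\ge\theta^2X/Y$. Since $X=0$ whenever $Y=0$, Cauchy–Schwarz and (10) give

$$\mathbb E[X/Y]\ge\frac{(\mathbb EX)^2}{\mathbb E[XY]}\ge\frac1{1+\kappa}.$$

The trace can fall by at most one in total. The expected number of steps of this kind is therefore at most $(1+\kappa)/\theta^2$.

Split $\ell_m$ into the sum of the conditional means of the $\delta_k$ and a martingale. Then

$$\mathbb E(m-\ell_m)_+\le\frac{1+\kappa}{\theta^2}+2(1+\kappa)m\sqrt\theta+\sqrt{(1+\kappa)m}\le8\kappa m^{4/5}.$$

Markov's inequality and $\|B_m\|\le1/\ell_m$ complete the proof. ∎

### D.2 Proof of Lemma 2

Let $L_1$ hold the first $\min(d,p)$ columns of $L$, and let $L_2$ hold the rest. Split the rows of $Z=(z_1,\dots,z_j)$ accordingly into $Z_1$ and $Z_2$. Each entry of $ZZ'-jI$ has mean zero and variance at most $\kappa j$. Hence

$$\mathbb E\|Z_1Z_1'-jI\|_F^2\le\kappa jd^2,\qquad \mathbb E\|L_2Z_2Z_1'\|_F^2\le\kappa jd\operatorname{tr}_d\Sigma .$$

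The first bound shows that $Z_1Z_1'\succeq(j/2)I$ except with probability at most $4\kappa d^2/j$. From $M_jLZ=0$ we get $M_jL_1Z_1Z_1'=-M_jL_2Z_2Z_1'$. So, when $Z_1Z_1'\succeq(j/2)I$,

$$\tau_j=\|M_jL_1\|_F^2+\|M_jL_2\|_F^2\le\frac4{j^2}\|L_2Z_2Z_1'\|_F^2+\operatorname{tr}_d\Sigma .$$

By Markov's inequality, $\tau_j\le(1+\eta)\operatorname{tr}_d\Sigma$ except with probability at most

$$\frac{4\kappa d^2}{j}+\frac{4\kappa d}{\eta j}\le\frac{8\kappa d^2}{\eta j}.$$

Now condition on $z_1,\dots,z_j$, and apply Lemma 1 to $B_j$ with $m=K-j$. For the last claim, take $j=\lceil\sqrt K\rceil$. ∎

### D.3 Proof of Lemma 3

Let $\omega_1\ge\omega_2\ge\dots$ be the eigenvalues of $P_0\Omega P_0$. We may assume that more than $d$ of them are positive. Let $P$ have the same eigenvectors, with eigenvalue $\min(1,\omega_d/\omega_i)$ when $\omega_i>0$ and zero otherwise.

Then $0\preceq P\preceq P_0$. The matrix $P^{1/2}\Omega P^{1/2}$ has trace $\Psi=d\omega_d+\operatorname{tr}_d(P_0\Omega P_0)$ and norm $\omega_d\le\Psi/d$.

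Let $e$ be a unit vector such that $P^{1/2}b$ is a multiple of $e$. Then

$$\|P_0(u+b)\|^2\ge\|P^{1/2}(u+b)\|^2\ge u'Pu-(e'P^{1/2}u)^2 .$$

The first term has mean $\Psi$ and variance at most $\kappa\Psi^2/d$. The second has mean at most $\Psi/d$. Allow each a deviation of $\eta\Psi/2$. The inequalities of Chebyshev and Markov bound the failure probability by $4\kappa/(\eta^2d)+2/(\eta d)\le6\kappa/(\eta^2d)$. ∎

### D.4 Proof of Lemma 4

Write $\xi$ as a multiple of $Lz_{K+1}$, and extend (5) by one step. Put

$$\Delta_{k+1}=\tau_k-\tau_{k+1}=\frac{z_{k+1}'B_k^2z_{k+1}}{z_{k+1}'B_kz_{k+1}} .$$

Then $\nu'\Sigma\nu=\Delta_{K+1}$ and $\operatorname{tr}_d(H\Sigma H)=\operatorname{tr}_d(B_0-B_K)$.

Let $t=\operatorname{tr}_d\Sigma$, which is eventually positive by the rank condition. Fix $\epsilon\in(0,1/2)$ and let $j=\lceil\epsilon K\rceil$. Apply Lemma 2 to the first $j$ controls and to all $K$. With probability tending to one,

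$$\|B_j\|\le\frac{2t}{\epsilon K},\qquad \|B_K\|\le\frac{(1+\epsilon)t}{K}. \tag{11}$$

We work on this event and distinguish two cases.

*Case $\tau_K<\epsilon t$.* Then $\operatorname{tr}_d(B_0-B_K)\ge t-\tau_K\ge(1-\epsilon)t$, while $K\Delta_{K+1}\le K\|B_K\|\le(1+\epsilon)t$.

*Case $\tau_K\ge\epsilon t$.* For $j\le k\le K$, let $I_k$ indicate that the first bound in (11) holds and $\tau_k\ge\epsilon t$. It is a function of $z_1,\dots,z_k$, and in the present case every $I_k$ equals one. Put

$$s_k=\operatorname{tr}B_k^2,\qquad \mu_k=s_k/\tau_k,\qquad \eta_{k+1}=\min\{1,|\Delta_{k+1}/\mu_k-1|\}.$$

When $I_k=1$, we have $\|B_k\|\le2t/(\epsilon K)$ and $s_k\ge\tau_k^2/n\ge\epsilon^2t^2/n$. Therefore

$$\frac{\operatorname{tr}B_k^4}{s_k^2}\le\frac{\|B_k\|^2}{s_k}\le\frac{4n}{\epsilon^4K^2},\qquad \frac{s_k}{\tau_k^2}\le\frac{\|B_k\|}{\tau_k}\le\frac2{\epsilon^2K}.$$

Both bounds vanish. By regularity, the numerator and denominator of $\Delta_{k+1}$ concentrate in ratio around $s_k$ and $\tau_k$. Hence $\max_k\mathbb E[I_k\eta_{k+1}]\to0$, and

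$$\bar\eta=\frac1K\sum_{k=j}^{K-1}I_k\eta_{k+1}=o_p(1),\qquad I_K\eta_{K+1}=o_p(1).$$

We next show that $\mu_k$ is almost nonincreasing. With $z=z_{k+1}$, Cauchy–Schwarz gives $z'B_k^3z/z'B_kz\ge\Delta_{k+1}^2$. Thus

$$s_{k+1}=s_k-2\frac{z'B_k^3z}{z'B_kz}+\Delta_{k+1}^2\le s_k-\Delta_{k+1}^2 .$$

Since $s_k=\mu_k(\tau_{k+1}+\Delta_{k+1})$ and $\mu_k\le\|B_k\|$, for $j\le k<K$ we obtain

$$\mu_{k+1}\le\mu_k+\frac{\Delta_{k+1}(\mu_k-\Delta_{k+1})}{\tau_{k+1}}\le\mu_k+\frac{\mu_k^2\eta_{k+1}}{\epsilon t}\le\mu_k\Big(1+\frac{2\eta_{k+1}}{\epsilon^2K}\Big).$$

So $\mu_k\ge\mu_Ke^{-2\bar\eta/\epsilon^2}$ throughout this range. It follows that

$$\tau_j-\tau_K\ge\sum_{k=j}^{K-1}\mu_k(1-\eta_{k+1})\ge(1-\epsilon-o_p(1))K\mu_K .$$

Also $K\mu_K\ge K\epsilon t/n$, so $d\|B_j\|/(K\mu_K)\le2dn/(\epsilon^2K^2)\to0$. Finally, $\Delta_{K+1}=(1+o_p(1))\mu_K$. Together these give

$$\operatorname{tr}_d(B_0-B_K)\ge\operatorname{tr}_d(B_j-B_K)\ge\tau_j-\tau_K-d\|B_j\|\ge(1-\epsilon-o_p(1))K\Delta_{K+1}.$$

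Since $\epsilon$ is arbitrary, the two cases prove the lemma. ∎

### D.5 Proof of Lemma 5

The ball is convex and the derivative of $\phi_n$ tends uniformly to the identity, so $\phi_n$ is eventually injective. Its Jacobian determinant tends uniformly to one. Hence $\phi_n(\vartheta)$ has density $(1+o(1))/\operatorname{vol}(D)$ on $\phi_n(D)$. This set has volume $(1+o(1))\operatorname{vol}(D)$ and lies in an $o(1)$-neighborhood of $D$. The densities therefore converge in $L^1$. ∎

## E. Extension to Non-Proportional Dependence

Exact proportionality determines the constant in Theorem 1. The rate needs only comparability, and only for some of the controls.

**Theorem 4.** *Fix $J\ge1$ and $\Gamma\ge1$. Suppose that, for each $g\le J$, the span of $W$ contains $K_0\le K$ independent regular vectors whose second moments lie between $\Sigma_g$ and $\Gamma\Sigma_g$ in the positive semidefinite order. Suppose that, given $(x,W)$, the vector $u$ is centered and regular, and that*

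$$\Omega^*\preceq\Omega\preceq\Gamma\Omega^*,\qquad \Omega^*=\sigma_0^2I+\sum_{g=1}^J\sigma_g^2\Sigma_g .$$

*If $K_0\to\infty$, then for every $\epsilon>0$,*

$$\mathbb P\big[\Gamma^3(K/K_0)\hat V^{\tt TS}<(1-\epsilon)V\big]\to0 .$$

The remaining controls are unrestricted, and $\Omega$ may depend on $(x,W)$. In Example 1, intraclass correlations that vary over a fixed compact subset of $(0,1)$ give a value of $\Gamma$ that does not depend on the cluster sizes.

*Proof.* Fix $g$ and $d$, and let $j=\lceil\sqrt{K_0}\rceil$. Let $\bar\Sigma$ be the average second moment of the first $j$ vectors in group $g$, and let $M_j$ be their annihilator.

Standardize these vectors by $\bar\Sigma$. Their second moments then average to $I$, and each is at most $\Gamma I$. The entries of $ZZ'-jI$ in Section D.2 remain centered, with variance at most $\kappa\Gamma^2j$. That argument gives

$$\operatorname{tr}(M_j\Sigma_g)\le\operatorname{tr}(M_j\bar\Sigma)\le(\Gamma+o_p(1))\operatorname{tr}_d\Sigma_g .$$

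Standardize the other vectors in the group by $\Sigma_g$, so that $I\preceq\mathbb E[zz']\preceq\Gamma I$. In Section D.1, redefine

$$X=\frac{z'A^2z}{\mathbb E[z'A^2z\mid A]},\qquad Y=\frac{z'Az}{\Gamma},$$

and divide every shift $\delta_k$ by $\Gamma$. The bounds (10) are unchanged.

When $\|A\|\le\theta$, the shift raises the trace by at most

$$\frac{X\operatorname{tr}A^2}{\Gamma\max(Y,1)}\le\frac{z'A^2z}{z'Az},$$

so the trace is still nonincreasing. When $\|A\|>\theta$, the trace falls by at least $\theta^2X/(\Gamma Y)$. The expected number of such steps is thus at most $\Gamma(1+\kappa)/\theta^2$. Hence $\Gamma\ell_m\ge(1-o_p(1))m$ for $m=K_0-j$.

Projecting out further controls cannot increase the norm, so

$$\|M\Sigma_gM\|\le(\Gamma^2+o_p(1))\operatorname{tr}_d(\Sigma_g)/K_0 .$$

Use this with $d+2$ in place of $d$ and sum over $g$. Superadditivity, monotonicity and (4) give

$$K_0\,\nu'\Omega\nu\le(\Gamma^3+o_p(1))\operatorname{tr}_{d+2}\Omega^*\le(\Gamma^3+o_p(1))\operatorname{tr}_d(Q\Omega Q).$$

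Apply Lemma 3 conditionally on $(x,W)$, and let $d\to\infty$. ∎

## References

Altonji, J., T. Elder and C. Taber (2005). Selection on observed and unobserved variables: assessing the effectiveness of Catholic schools. *Journal of Political Economy* 113.

Bai, J., S. H. Choi and Y. Liao (2024). Standard errors for panel data models with unknown clusters. *Journal of Econometrics* 240.

Batson, J., D. Spielman and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41.

Cai, Y. (2021). Panel data with unknown clusters. arXiv:2106.05503.

Cao, J., C. Hansen, D. Kozbur and L. Villacorta (2021). Inference for dependent data with learned clusters. arXiv:2107.14677.

Cattaneo, M., M. Jansson and W. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113.

Chelton, D. (1983). Effects of sampling errors in statistical estimation. *Deep-Sea Research* 30.

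Conley, T. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics* 92.

D'Adamo, R. (2018). Cluster-robust standard errors for linear regression models with many controls. arXiv:1806.07314.

DellaVigna, S., G. Imbens, W. Kim and D. Ritzwoller (2026). Using multiple outcomes to adjust standard errors for spatial correlation. arXiv:2504.13295.

Devlin, B. and K. Roeder (1999). Genomic control for association studies. *Biometrics* 55.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics* 1317.

Halko, N., P.-G. Martinsson and J. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.

Hoff, P. (2016). Limitations on detecting row covariance in the presence of column covariance. *Journal of Multivariate Analysis* 152.

Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

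Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. *Journal of the American Statistical Association* 117.

Kolesár, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Leung, M. (2022). Dependence-robust inference using resampled statistics. *Journal of Applied Econometrics* 37.

Liang, K.-Y. and S. Zeger (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73.

Moulton, B. (1986). Random group effects and the precision of regression estimates. *Journal of Econometrics* 32.

Müller, U. and M. Watson (2022). Spatial correlation robust inference. *Econometrica* 90.

Srivastava, N. and R. Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability* 41.
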